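# Shared Infrastructure Financing with Secure Contracts: The Optimal Contract and the Loss from Take-or-Pay

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an Infrastructure Provider (InP) that must recover the cost of a shared capacity from risk-averse firms with uncertain revenues. Take-or-pay contracts suit this task because they are *secure*: (i) the InP's revenue is guaranteed, and (ii) each firm can assess its risk without any belief about the other firms' revenues. Existing work optimizes their terms, and leaves open how much more a different secure contract could raise.

We answer this question for concave revenues and convex congestion costs driven by total load, when firms learn their revenue functions before using the capacity. Every secure contract is matched by a spot market whose rent is divided as a function of the clearing prices. When each firm faces one multiplicative revenue shock, we obtain the optimal secure contract and its revenue explicitly.

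Suppose further that the firms have mean–CVaR utilities with risk weights at most $\beta$, the shocks have coefficients of variation at most $\nu$, and there are no operational or congestion costs. The worst-case ratio of the optimal secure revenue to the best take-or-pay revenue is then exactly
$$1+\ln(1+\beta)+\ln(1+\nu^2)+\nu\arctan(1/\nu).$$
For identically distributed shocks of arbitrary dispersion, it is exactly $2(1+1/\beta)\ln(1+\beta)-1$. With costs, both upper bounds hold up to an additive term.

## 1. Introduction

Edge computing sites, charging networks and storage plants are paid for years before anyone knows how much they will earn. The Infrastructure Provider (InP) therefore seeks firm payment promises from the future users. The amount they can promise determines which projects are built.

*Take-or-pay* contracts collect such promises by fixing each firm's quantity and payment in advance. Sakr, Araldo, Başar and Chahed (2026) study them for firms that share a congested capacity and measure risk by Conditional Value-at-Risk (CVaR). They prove that a Stackelberg equilibrium in capacity and price exists, and they approximate it. In their simulations, risk aversion and revenue dispersion reduce both investment and the InP's profit. Since the contract form is given, their analysis cannot tell how much of this loss a better contract would recover.

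A replacement should keep two features of take-or-pay. The InP bears no revenue risk, and a firm needs to know only its own revenue distribution in order to sign. The second feature matters for a new technology, where there are no data on competitors' revenues or their correlation. We call contracts with both features *secure*. We optimize over all of them, including contracts that audit revenues and reallocate capacity in every state.

Under the convexity conditions of Assumption 1, we obtain the following results.

- The guarantees of any secure contract can be delivered by a spot market with transfers indexed on its clearing prices. No revenue has to be verified (Theorem 5).
- With one multiplicative shock per firm, we construct the optimal secure contract and give its revenue as a one-dimensional integral (Theorem 8). For mean–CVaR firms, the formula extends to contracts written on a public index (Theorem 9).
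- In the same one-shock model, take-or-pay is optimal if firms require only a given probability of breaking even (Proposition 11).
- In that model, for mean–CVaR firms without operational or congestion costs, we find the exact worst-case loss of take-or-pay. It is logarithmic in risk aversion and dispersion, however many firms there are (Theorems 13 and 14).

§2 discusses earlier work. §3 introduces secure contracts, §4 derives the optimal one, and §5 compares it with take-or-pay. §6 applies the bounds to Mobile Edge Computing (MEC), and §7 concludes. The longer proofs are in the Supplementary Material.

## 2. Related Work and Positioning

Four lines of research are relevant.

**Take-or-Pay Contracts.** Masten and Crocker (1985) explain these clauses as incentives for efficient adaptation, and Jin and Wu (2007) compare them with capacity reservation. Sakr et al. (2026) add congestion and heterogeneous risk aversion. We keep their firms and make the contract form a decision variable.

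**Options and Risk Trading.** Priority service (Chao and Wilson, 1987) and callable forwards (Gedra and Varaiya, 1993) make delivery depend on scarcity. Our optimal contract is built from such instruments, and we show that no others are needed. Ralph and Smeers (2015) value investments when risk markets are complete. That value is an extreme case of Theorem 9.

**Worst-Case Guarantees.** Evaluating a contract at the worst profile of the other agents' types follows de Castro and Yannelis (2018). They show that this criterion reconciles efficiency with incentives, an effect that reappears in Theorem 8(iii). Bogomolnaia and Moulin (2026) study the guarantee inequality (5) for a symmetric surplus function. They prove that, under submodularity, the equal share at unanimous profiles is the only tight lower guarantee. Theorem 8 is a counterpart for firms with different revenues and risk attitudes. Le, Hämäläinen and Barilla (2026) minimize the worst-case deficit of efficient trade among risk-neutral agents with a known prior.

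**Optimal Transport.** Comonotone couplings minimize the expectation of submodular functions (Lorentz, 1953; Tchen, 1980). Ennaji et al. (2022) use such couplings to maximize a spectral risk measure. Formula (8) is an instance of this principle, and the transfers in Theorem 5 are the dual variables of the team-matching problem of Carlier and Ekeland (2010). These tools are not new. Our contribution is the solution of the financing problem and the sharp comparison with take-or-pay, for which we know of no precedent.

**Table 1.** Comparison with the closest work.

| Paper | Heterogeneous risk aversion | No beliefs about others' revenues | Transfers optimized | Loss of take-or-pay |
|---|---|---|---|---|
| Sakr et al. (2026) | ✓ | ✓ | one price | ✗ |
| Bogomolnaia and Moulin (2026) | ✗ | ✓ | ✓ | ✗ |
| Le et al. (2026) | ✗ | ✗ | ✓ | ✗ |
| This paper | ✓ | ✓ | ✓ | ✓ |

## 3. System Model and Secure Contracts

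### 3.1. System Overview and Notation

There are $N$ firms and $T$ time slots. The InP chooses a capacity to maximize guaranteed revenue net of investment cost, so it suffices to study each capacity $C>0$ separately. An allocation $\mathbf H=(h_i^t)$ is feasible if $h_i^t\ge0$ and the load $s^t=\sum_i h_i^t$ is at most $C$ in every slot.

Firm $i$ has a *type* $a_i\in A_i$. The type is random at signing, and the firm observes it before using the capacity. In slot $t$, the firm earns $r_i^t(a_i,h_i^t)$ and bears an operational and congestion cost $\psi_i^t(\mathbf h^t)$. The InP knows these functions, the distribution of each type, and each firm's risk attitude. No joint distribution is specified.

**Assumption 1.** Each $r_i^t(a_i,\cdot)$ is continuous and concave on $[0,C]$ and vanishes at $0$. Moreover,
$$\sum_i\psi_i^t(\mathbf h^t)=\sum_i c_i^t(h_i^t)+K^t(s^t),$$
where $c_i^t$ and $K^t$ are continuous, convex and nonnegative, and vanish at $0$.

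This assumption is in force throughout. The largest surplus in state $\mathbf a=(a_1,\dots,a_N)$ is
$$W(\mathbf a)=\max_{\mathbf H\text{ feasible}}\ \sum_{i,t}\big[r_i^t(a_i,h_i^t)-\psi_i^t(\mathbf h^t)\big].$$

Firm $i$ values an integrable total profit $X$ by
$$U_i(X)=\int_0^\infty g_i(\mathbb P(X>x))\,dx-\int_{-\infty}^0\big[1-g_i(\mathbb P(X>x))\big]dx. \tag{1}$$
The *distortion* $g_i$ is convex, nondecreasing and Lipschitz, with $g_i(0)=0$ and $g_i(1)=1$. Such spectral utilities are monotone, positively homogeneous and superadditive, and satisfy $U_i(X+c)=U_i(X)+c$ (Acerbi, 2002).

The main example is the *mean–CVaR* utility
$$U_i(X)=\frac{\mathbb EX-\beta_i\,\mathrm{CVaR}_{\alpha_i}(-X)}{1+\beta_i},\qquad \beta_i\ge0,\quad\alpha_i\in(0,1).$$
Put $\ell_i=1/(1+\beta_i)$ and $m_i=\ell_i+(1-\ell_i)/(1-\alpha_i)$. Its distortion and its standard dual form are
$$g_i(x)=\ell_ix+(1-\ell_i)\frac{(x-\alpha_i)_+}{1-\alpha_i}=\max\{\ell_ix,\ 1-m_i(1-x)\}, \tag{2}$$
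$$U_i(X)=\min\{\mathbb E[\xi X]:\ \ell_i\le\xi\le m_i,\ \mathbb E\xi=1\}. \tag{3}$$

### 3.2. Contract Formulation

A *contract* assigns to each state $\mathbf a\in\prod_iA_i$ a feasible allocation and payments $P_i(\mathbf a)\in\mathbb R$. Firm $i$'s profit $\Pi_i(\mathbf a)$ is its revenue less its costs and its payment. We impose no incentive constraints, so our upper bounds also cover contracts that verify revenues.

**Definition 2.** A contract *secures* an amount $B$ and guarantees $w_i:A_i\to\mathbb R$ if, in every state,
$$\sum_iP_i(\mathbf a)\ge B\qquad\text{and}\qquad \Pi_i(\mathbf a)\ge w_i(a_i)\ \text{ for all }i.$$
It is a *secure contract with revenue $B$* if, in addition, each $w_i(a_i)$ is integrable and $U_i(w_i(a_i))\ge0$. The supremum of such revenues is $B^*$.

A firm that signs a secure contract has nonnegative utility under every joint distribution consistent with its own. For finite type sets this property is also sufficient for the guarantee to exist, because one such distribution always selects the worst profile of the other firms.

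A *take-or-pay contract* has a constant allocation and constant payments, which may differ across firms. We write $B^{\rm top}$ for the largest revenue of a secure take-or-pay contract.

### 3.3. Market Contracts

For a price $p$, define the market's rent and firm $i$'s spot profit by
$$\kappa^t(p)=\max_{0\le s\le C}\{ps-K^t(s)\},\qquad v_i^t(a_i,p)=\max_{0\le h\le C}\{r_i^t(a_i,h)-c_i^t(h)-ph\}.$$
For $\mathbf p\in\mathbb R_+^T$, let $\kappa(\mathbf p)=\sum_t\kappa^t(p^t)$ and $v_i(a_i,\mathbf p)=\sum_tv_i^t(a_i,p^t)$. A *bid* is a continuous concave function on $[0,C]$. The *truthful* bid in slot $t$ is $r_i^t(a_i,\cdot)-c_i^t$.

**Lemma 3.** For any bids $b_1,\dots,b_N$ in slot $t$, there are a price $p\ge0$ and quantities $h_i$ such that $h_i$ maximizes $b_i(h)-ph$ and $\sum_ih_i$ maximizes $ps-K^t(s)$, both on $[0,C]$. Under truthful bids these quantities attain $W(\mathbf a)$, and
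$$W(\mathbf a)=\sum_t\min_{p\ge0}\Big\{\kappa^t(p)+\sum_iv_i^t(a_i,p)\Big\}. \tag{4}$$

*Proof.* The function $D(p)=\kappa^t(p)+\sum_i\max_h\{b_i(h)-ph\}$ is finite and convex on $\mathbb R$. It is nonincreasing for $p\le0$ and tends to infinity as $p\to\infty$, so it has a minimizer $p\ge0$. Its subgradients at $p$ are the numbers $s-\sum_ih_i$, where $s$ and the $h_i$ are maximizers. One of them is zero, which proves the first claim.

Every feasible allocation has bid value, net of $K^t$, at most $D(p)$. The clearing allocation attains $D(p)$. Summing over slots gives (4). ∎

We fix any rule that selects such a clearing outcome.

**Definition 4.** A *market contract* consists of fees $f_i$ and rebates $\tau_i:\mathbb R_+^T\to\mathbb R$ with $\sum_i\tau_i=\kappa$. The firms bid, each slot clears, and firm $i$ pays
$$P_i=f_i-\tau_i(\mathbf p)+\sum_t\big[p^th_i^t+c_i^t(h_i^t)-\psi_i^t(\mathbf h^t)\big].$$

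The bracketed terms sum to $\sum_t[p^ts^t-K^t(s^t)]=\kappa(\mathbf p)$. Hence the InP receives exactly $\sum_if_i$, whatever the bids. A truthful firm earns $v_i(a_i,\mathbf p)+\tau_i(\mathbf p)-f_i$.

**Theorem 5.** For any $B$ and $w_1,\dots,w_N$, the following statements are equivalent.

(i) Some contract secures $B$ and the guarantees $w_i$.

(ii) In every state,
$$B+\sum_iw_i(a_i)\le W(\mathbf a). \tag{5}$$

(iii) Some market contract pays the InP exactly $B$ for all bids, and gives a truthful firm $i$ at least $w_i(a_i)$ whatever the others bid.

*Proof.* Summing the profits shows that (i) implies (ii). Truthful bidding shows that (iii) implies (i).

Assume (ii) and set $\sigma_i(\mathbf p)=\sup_{a\in A_i}\{w_i(a)-v_i(a,\mathbf p)\}$. The types in (5) vary independently, so (4) gives $\sum_i\sigma_i\le\kappa-B$. In particular, each $\sigma_i$ is finite. Take
$$f_i=\frac BN,\qquad \tau_i=\sigma_i+\frac1N\Big(\kappa-\sum_j\sigma_j\Big).$$
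Then $\sum_i\tau_i=\kappa$ and $v_i+\tau_i-f_i\ge v_i+\sigma_i\ge w_i$. ∎

Since constants pass through $U_i$, the InP's problem becomes
$$B^*=\sup\Big\{\sum_iU_i(w_i(a_i)):\ \sum_iw_i(a_i)\le W(\mathbf a)\text{ for all }\mathbf a\Big\}. \tag{6}$$

## 4. Contract Characterization and Computation

### 4.1. The Optimal Contract

We now adopt the shock structure used in the experiments of Sakr et al. (2026). It applies from here on, except in §4.3.

**Assumption 6.** Revenues have the form $r_i^t(a_i,h)=a_i\,r_i^t(h)$, with $r_i^t$ nondecreasing. The shock $a_i\ge0$ has finite mean, and $A_i$ is its support.

The function $W$ is then continuous and nondecreasing on $\mathbb R_+^N$. Let $S_i(s)=\mathbb P(a_i>s)$. The *risk-adjusted shock* $\tilde a_i$ is a random variable with survival function $g_i\circ S_i$. Its quantile function and its mean are
$$q_i(u)=\int_0^\infty\mathbf 1\{g_i(S_i(s))>1-u\}\,ds,\qquad \bar a_i=\int_0^1q_i(u)\,du=U_i(a_i). \tag{7}$$
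We write $\mathbf q(u)=(q_1(u),\dots,q_N(u))$ and $\bar{\mathbf a}=(\bar a_1,\dots,\bar a_N)$.

**Lemma 7.** We have $q_i(u)\in A_i$ for $u\in(0,1)$. If $w$ is nondecreasing on $A_i$ and $w(a_i)$ is integrable, then $U_i(w(a_i))=\int_0^1w(q_i(u))\,du$.

*Proof.* The function $g_i\circ S_i$ is constant on every interval where $S_i$ is. Hence the support of $\tilde a_i$, which contains its quantiles, lies in $A_i$.

By continuity of $g_i$, we have $\mathbb P(\tilde a_i\in I)=g_i(\mathbb P(a_i\in I))$ for every open or closed upper half-line $I$. Each set $\{w>x\}$ is the intersection of $A_i$ with such a half-line. So (1) equals $\mathbb E\,w(\tilde a_i)$. ∎

**Theorem 8.** Under Assumptions 1 and 6, the following statements hold.

(i) The largest secure revenue is
$$B^*=\int_0^1W(\mathbf q(u))\,du. \tag{8}$$

(ii) It is attained by a market contract with rebates $\tau_i(\mathbf p)=\sum_t\int_0^{p^t}e_i^t(z)\,dz$, where $0\le e_i^t\le C$.

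(iii) In this contract, no bidding rule gives a firm a guarantee of higher utility than truthful bidding does, even if the other firms bid truthfully.

(iv) Suppose that all firms have the same distortion. Then there is a joint distribution with the given marginals under which no contract guarantees the InP more than $B^*$ while giving every firm $U_i(\Pi_i)\ge0$.

*Proof sketch.* The guarantees may be taken nondecreasing. Integrating (5) along $\mathbf q$ then gives the upper bound. For the contract, fix a price $p$ and raise $u$ until the demands of the types $q_i(u)$ meet the supply at $p$. Let $e_i^t(p)$ be firm $i$'s demand at that point. With this choice, the types $q_1(u),\dots,q_N(u)$ share the same worst price, so their guarantees add up to $W(\mathbf q(u))$. Appendix A gives the full proof. ∎

**Observation.** The quantity $e_i^t(p)$ is firm $i$'s entitlement at price level $p$. A constant entitlement is a take-or-pay commitment that may be resold. An upward step is a call option bought, and a downward step is a call option sold. Part (iv) shows that, with a common risk attitude, making all marginals common knowledge would not raise $B^*$.

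### 4.2. Contracts on a Public Index

Firms may agree on the distribution of a verifiable index $Z$, such as total mobile traffic. Let $Z$ take finitely many values $z$, with probabilities $\pi_z>0$. Firm $i$ knows the joint distribution of $(a_i,Z)$. Contracts and guarantees may depend on $z$, and the type sets are the conditional supports. The firm signs if $U_i(w_i(a_i,Z))\ge0$. Let $B^*(Z)$ be the supremum of the secure revenues.

For $\zeta\in[\max_i\ell_i,\min_im_i]$, define $\mathbf q^{\zeta,z}$ by (7), using the distributions conditional on $Z=z$ and the distortions
$$g_i^\zeta(x)=\max\{\ell_ix/\zeta,\ 1-m_i(1-x)/\zeta\}.$$

**Theorem 9.** Under Assumptions 1 and 6, with mean–CVaR firms,
$$B^*(Z)=\min_{\zeta}\ \sum_z\pi_z\zeta_z\int_0^1W\big(\mathbf q^{\zeta_z,z}(u)\big)du,$$
where the minimum is over $\zeta_z\in[\max_i\ell_i,\min_im_i]$ with $\sum_z\pi_z\zeta_z=1$. Market contracts whose fees and rebates depend on $z$ approach this value.

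*Proof sketch.* By (3), each firm reweights the values of $Z$. Transfers contingent on $Z$ force all firms to use the same weights $\zeta_z$. Theorem 8 then applies for each $z$. Appendix B gives the full proof. ∎

A constant index returns (8). An index that reveals all shocks gives $\min_\zeta\mathbb E[\zeta W(\mathbf a)]$, the value under complete risk markets.

### 4.3. Computation for General Revenues

Without Assumption 6, problem (6) still has one constraint for each profile of types, and these are exponentially many. In a single slot they can be compressed. This also covers firms that contract and assess risk slot by slot.

**Proposition 10.** Let $T=1$, let the type sets be finite, and let the firms be mean–CVaR. If the functions $r_i(a,\cdot)-c_i$ and $K$ are piecewise linear, then $B^*$ is the value of a linear program of polynomial size.

*Proof.* Let $\mathcal P$ consist of $0$ and the nonnegative slopes of these functions. The function minimized in (4) is piecewise linear, and its nonnegative breakpoints lie in $\mathcal P$. So its minimum is attained in $\mathcal P$. As in Theorem 5, the constraints of (6) hold if and only if there are numbers $\tau_i(p)$ with
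$$w_i(a)\le v_i(a,p)+\tau_i(p),\qquad\sum_i\tau_i(p)=\kappa(p)\qquad(a\in A_i,\ p\in\mathcal P).$$
The objective is linearized by the formula of Rockafellar and Uryasev (2000):
$$U_i(X)=\ell_i\mathbb EX+(1-\ell_i)\max_\eta\Big\{\eta-\frac{\mathbb E(\eta-X)_+}{1-\alpha_i}\Big\}.\qquad∎$$

## 5. The Loss from Take-or-Pay

### 5.1. Probabilistic Profit Requirement

Sakr et al. (2026) also assess contracts by the probability that a firm ends in profit. If firms care only about that probability, fixed commitments lose nothing.

**Proposition 11.** Under Assumptions 1 and 6, suppose that firm $i$ signs if and only if $\mathbb P(w_i(a_i)\ge0)\ge\rho_i$, where $\rho_i\in(0,1]$. Let $b_i=\max\{s:\mathbb P(a_i\ge s)\ge\rho_i\}$. The largest guaranteed revenue is $W(\mathbf b)$, and a take-or-pay contract attains it.

*Proof.* For $\varepsilon>0$ we have $\mathbb P(a_i\ge b_i+\varepsilon)<\rho_i$. So a firm that signs has a type below $b_i+\varepsilon$ with $w_i\ge0$. Inequality (5) at these types gives $B\le W(\mathbf b+\varepsilon\mathbf 1)$. Letting $\varepsilon\to0$ gives $B\le W(\mathbf b)$.

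Conversely, fix an allocation that attains $W(\mathbf b)$, and charge each firm its surplus at $b_i$. Its profit is $(a_i-b_i)\sum_tr_i^t(h_i^t)$, which is nonnegative with probability at least $\rho_i$. ∎

### 5.2. Exact Worst-Case Ratios

Assume that every $\bar a_i$ is positive. Let $\overline\Psi$ be the largest total cost $\sum_{i,t}\psi_i^t$ of a feasible allocation. The loss is governed by
$$\Gamma=\int_0^1\max_i\frac{q_i(u)}{\bar a_i}\,du.$$
The integral of a maximum of densities is known in universal coding as the Shtarkov integral (Shtarkov, 1987).

**Lemma 12.** Under Assumptions 1 and 6,
$$B^{\rm top}=W(\bar{\mathbf a})\qquad\text{and}\qquad B^*\le\Gamma\,(B^{\rm top}+\overline\Psi).$$
For any given shocks and distortions, some instance without costs has $B^*=\Gamma B^{\rm top}>0$.

*Proof.* For a constant allocation, firm $i$ accepts any payment up to $\sum_t[\bar a_ir_i^t(h_i^t)-\psi_i^t(\mathbf h^t)]$. Maximizing the sum gives $W(\bar{\mathbf a})$.

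Let $W_0$ be the surplus function with the costs removed. It is nondecreasing and positively homogeneous, and $W\le W_0\le W+\overline\Psi$. Hence
$$W(\mathbf q(u))\le W_0(\mathbf q(u))\le\max_i\frac{q_i(u)}{\bar a_i}\,W_0(\bar{\mathbf a})\le\max_i\frac{q_i(u)}{\bar a_i}\,(B^{\rm top}+\overline\Psi).$$
Integrating and using (8) gives the bound. Equality holds for $T=1$, no costs and $r_i(h)=h/\bar a_i$, since then $W(\mathbf a)=C\max_ia_i/\bar a_i$. ∎

An additive term is unavoidable. A single risk-neutral firm with revenue $ah$, cost $h\,\mathbb Ea$ and a nonconstant shock has $B^{\rm top}=0<B^*$.

The bound $\Gamma\le N$ is immediate. The next theorem removes the dependence on $N$, and it allows every firm its own distribution.

**Theorem 13.** Let $\beta\ge0$ and $\nu>0$. Under Assumptions 1 and 6, suppose that each shock has a positive mean and a coefficient of variation at most $\nu$. Suppose also that $g_i(x)\ge x/(1+\beta)$, as holds for mean–CVaR firms with $\beta_i\le\beta$. Then $B^*\le\Gamma_{\beta,\nu}(B^{\rm top}+\overline\Psi)$, where
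$$\Gamma_{\beta,\nu}=1+\ln(1+\beta)+\ln(1+\nu^2)+\nu\arctan(1/\nu).$$
Over all such instances with mean–CVaR firms and no costs, the supremum of $B^*/B^{\rm top}$ equals $\Gamma_{\beta,\nu}$.

*Proof sketch.* Truncating a shock at $q_i(u)$ does not increase its coefficient of variation. The Markov and Cantelli inequalities, combined with convexity of $g_i$, then bound $q_i(u)/\bar a_i$ by a function of $u$ alone. Shocks with at most three values approach this bound at every $u$. Appendix C gives the full proof. ∎

When the shocks are identically distributed, no bound on dispersion is needed. The firms may still differ in size and seasonality through $r_i^t$.

**Theorem 14.** Under Assumptions 1 and 6, suppose that the shocks have a common distribution with positive mean.

(i) If all firms have the same distortion, $\bar a_i>0$, and there are no costs, then $B^*=B^{\rm top}$.

(ii) If the firms are mean–CVaR with $\beta_i\le\beta$, where $\beta>0$, then $B^*\le\Gamma_\beta(B^{\rm top}+\overline\Psi)$, where
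$$\Gamma_\beta=2\Big(1+\frac1\beta\Big)\ln(1+\beta)-1.$$
Over all such instances without costs, the supremum of $B^*/B^{\rm top}$ equals $\Gamma_\beta$.

*Proof sketch.* We bound $\Gamma$ by areas of unions of the regions below the curves $g_i\circ S_i$. By (2), each union is determined by two slopes. A distribution with many widely separated scales shows that the bound is sharp. Appendix D gives the full proof. ∎

## 6. Application to Mobile Edge Computing (MEC)

**Settings.** The MEC study of Sakr et al. (2026) has logarithmic revenues with one persistent lognormal shock per firm, so Assumption 6 holds. Its costs are $\psi_i^t=\frac\delta2(h_i^t)^2+\gamma h_i^t\sum_{j\ne i}h_j^t$. They satisfy Assumption 1 with $c_i^t(h)=(\delta/2-\gamma)h^2$ and $K^t(s)=\gamma s^2$ whenever $\delta\ge2\gamma$. The uniqueness condition of that paper implies $\delta>N\gamma$, so it suffices for $N\ge2$.

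**Size of the additive term.** Here $\overline\Psi=T\delta C^2/2$. The reported values $T=43{,}800$, $\delta=0.0365$ and $C=86$ give about 5.9 million dollars. The Stackelberg equilibrium is a secure take-or-pay contract, because a firm can obtain zero by committing nothing. Its reported baseline profit is 192.54 million dollars. At these values, $\overline\Psi$ is at most about 3% of $B^{\rm top}$.

**Worst-case factors.** Table 2 evaluates the bounds at the risk thresholds and dispersions of that study.

**Table 2.** The factors $\Gamma_{\beta,\nu}$ and $\Gamma_\beta$.

| $\beta$ | $\nu=0.25$ | $\nu=0.5$ | $\nu=0.75$ | $\nu=1$ | Common distribution |
|---|---|---|---|---|---|
| 0 | 1.39 | 1.78 | 2.14 | 2.48 | 1 |
| 1 | 2.09 | 2.47 | 2.83 | 3.17 | 1.77 |
| 2 | 2.49 | 2.88 | 3.24 | 3.58 | 2.30 |
| 10 | 3.79 | 4.17 | 4.54 | 4.88 | 4.28 |

**Source of the gain.** Consider one server, one slot and no costs. Two firms earn $a_1h$ and $2a_2h$, and each shock equals $0$ or $1$ with probability $1/2$. Firm 1 is risk-neutral, while firm 2 has $\beta_2=1$ and $\alpha_2=0.95$. Either firm would pay $1/2$ for the server, so $B^{\rm top}=1/2$. Formula (8) gives $B^*=3/4$.

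To raise this amount, give the server to firm 1 and give firm 2 a call on it at strike $1$. The rebates are $\tau_1(p)=\min\{p,1\}$ and $\tau_2(p)=(p-1)_+$. Each firm is then guaranteed $a_i$ before fees, and the firms accept fees of $1/2$ and $1/4$.

## 7. Conclusion

In the convex model studied here, a spot market with price-indexed rebates delivers every guarantee that any contract can deliver. With one shock per firm, the optimal secure contract raises $\int_0^1W(\mathbf q(u))\,du$, whereas take-or-pay raises $W\big(\int_0^1\mathbf q(u)\,du\big)$. For mean–CVaR firms without operational or congestion costs, we have determined the worst ratio of these amounts exactly.

Three limits should be kept in mind. The benchmark $B^{\rm top}$ allows firm-specific payments, and a single linear price can earn less. Truthful bidding is optimal for a firm's guarantee, but it need not be a dominant strategy. Finally, firms that trust their shocks to be independent may accept contracts that are not secure and that raise more. Privately known risk attitudes and staged capacity expansion remain open.

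# Supplementary Material

## Appendix A. Step-by-Step Proof of Theorem 8

**Upper bound.** Suppose that a contract secures $B$ and integrable guarantees $w_i$. For $a\in A_i$, let
$$\hat w_i(a)=\sup\{w_i(b):b\in A_i,\ b\le a\}.$$
Since $W$ is nondecreasing, (5) also holds for the $\hat w_i$. Thus $\hat w_i$ is nondecreasing, is at least $w_i$, and is bounded above by an affine function. In particular it is integrable. By Lemma 7,
$$B+\sum_iU_i(w_i(a_i))\le\int_0^1\Big[B+\sum_i\hat w_i(q_i(u))\Big]du\le\int_0^1W(\mathbf q(u))\,du. \tag{A.1}$$

**Entitlements.** Fix a slot and omit its index. Let $d_i(u,p)$ be the largest maximizer of $q_i(u)r_i(h)-c_i(h)-ph$ on $[0,C]$. Let $y(p)$ be the largest maximizer of $ps-K(s)$. These functions are Borel, because largest maximizers are upper semicontinuous in the parameters. Since $r_i$ is nondecreasing, $d_i$ is nondecreasing in $u$. The functions $-d_i$ and $y$ are subgradients of $v_i$ and $\kappa$ with respect to $p$, so
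$$v_i(q_i(u),p)=v_i(q_i(u),0)-\int_0^pd_i(u,z)\,dz,\qquad\kappa(p)=\int_0^py(z)\,dz.$$

Fix $p\ge0$. Consider the vectors $\mathbf 0$, $C\mathbf 1$ and $\mathbf d(u,p)$ for rational $u\in(0,1)$. They form a chain in the coordinatewise order. Let $\mathbf x^-$ be the supremum of those with coordinate sum at most $y(p)$, and let $\mathbf x^+$ be the infimum of those with sum at least $y(p)$. Both families are nonempty. Because they lie in one chain,
$$\mathbf x^-\le\mathbf x^+,\qquad\sum_ix_i^-\le y(p)\le\sum_ix_i^+.$$
Let $\mathbf e(p)$ be the point of the segment $[\mathbf x^-,\mathbf x^+]$ whose coordinate sum is $y(p)$. It is Borel in $p$, since the chain is countable. Every vector of the chain is either at most $\mathbf e(p)$ or at least $\mathbf e(p)$.

Put $\tau_i(p)=\int_0^pe_i(z)\,dz$. Then $\sum_i\tau_i=\kappa$.

**A common worst price.** For each $p$, at most one $u$ makes $\mathbf d(u,p)$ incomparable with $\mathbf e(p)$. Indeed, suppose that $u_1<u_2$ both do, and choose a rational $u$ between them. Then $\mathbf d(u,p)\le\mathbf e(p)$ contradicts the choice of $u_1$, and $\mathbf d(u,p)\ge\mathbf e(p)$ contradicts the choice of $u_2$. By Fubini's theorem, for almost every $u$ the two vectors are comparable at almost every $p$.

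Fix such a $u$ and let $\phi_i(p)=v_i(q_i(u),p)+\tau_i(p)$. At almost every $p$, the derivatives $\phi_i'(p)=e_i(p)-d_i(u,p)$ are all nonnegative or all nonpositive. The sum $\sum_i\phi_i$ is the convex function minimized in (4). Its derivative is nonpositive before a minimizer $p(u)$ and nonnegative after it. The same is therefore true of each $\phi_i'$. So $p(u)$ minimizes every $\phi_i$, and
$$\sum_i\min_{p\ge0}\phi_i(p)=\min_{p\ge0}\sum_i\phi_i(p). \tag{A.2}$$

**Parts (i) and (ii).** Carry out this construction in every slot, and set
$$w_i^0(a)=\sum_t\inf_{p\ge0}\{v_i^t(a,p)+\tau_i^t(p)\},\qquad f_i=\int_0^1w_i^0(q_i(u))\,du.$$
The function $w_i^0$ is nondecreasing, and $0\le w_i^0(a)\le a\sum_tr_i^t(C)$. A truthful firm is guaranteed $w_i^0(a_i)-f_i$, which has utility zero by Lemma 7. By (A.2) and (4), $\sum_if_i=\int_0^1W(\mathbf q(u))\,du$. Together with (A.1), this proves both parts.

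**Part (iii).** Let firm $i$ use any bidding rule while the others bid truthfully, and let $w_i$ be a guarantee that it obtains. The induced contract secures $B^*$ and gives the other firms guarantees of utility zero. By (A.1), $U_i(w_i(a_i))\le0$.

**Part (iv).** Let $U$ be the common utility. Take $a_i=F_i^{-1}(V)$, where $F_i^{-1}$ is the quantile function of $a_i$ and $V$ is uniform on $(0,1)$. If a contract guarantees $B$ to the InP, superadditivity gives
$$B+\sum_iU(\Pi_i)\le U(W(\mathbf a)).$$
The surplus $W(\mathbf a)$ is a nondecreasing function of $V$. As in Lemma 7, its utility is its expectation with $V$ replaced by the risk-adjusted variable $\tilde V$. The vector $(F_i^{-1}(\tilde V))_i$ is comonotone with the marginals of the $\tilde a_i$, so it has the distribution of $\mathbf q(V)$. Hence $U(W(\mathbf a))=B^*$. ∎

## Appendix B. Step-by-Step Proof of Theorem 9

Let $\mathcal W$ be the convex set of integrable families $(w_i)$ with $\sum_iw_i(a_i,z)\le W(\mathbf a)$ for every $z$ and every $\mathbf a$ in the product of the conditional supports. It contains $0$. Applying Theorem 5 for each $z$ gives, as in (6),
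$$B^*(Z)=\sup_{w\in\mathcal W}\sum_iU_i(w_i(a_i,Z)),$$
and shows that market contracts approach this value.

**Conditioning on the index.** For $\zeta\in[\ell_i,m_i]$, define
$$L_i(\zeta,z,w_i)=\min\big\{\mathbb E[\xi\,w_i(a_i,z)\mid Z=z]:\ \ell_i\le\xi\le m_i,\ \mathbb E[\xi\mid Z=z]=\zeta\big\}.$$
This function is concave in $w_i$. It is also convex and continuous in $\zeta$. Indeed, for $m_i>\ell_i$ it equals
$$\ell_i\int_0^1Q(u)\,du+(m_i-\ell_i)\int_0^{(\zeta-\ell_i)/(m_i-\ell_i)}Q(u)\,du,$$
where $Q$ is the conditional quantile function of $w_i$. For $m_i=\ell_i$, only $\zeta=1$ occurs.

Dividing $\xi$ by $\zeta$ and using (2)–(3) shows that $L_i/\zeta$ is the conditional utility with distortion $g_i^\zeta$. By (3),
$$U_i(w_i(a_i,Z))=\min_{\zeta_i}\sum_z\pi_zL_i(\zeta_{i,z},z,w_i),$$
where $\zeta_{i,z}\in[\ell_i,m_i]$ and $\sum_z\pi_z\zeta_{i,z}=1$.

**Exchanging the optimizations.** We use the minimax theorem of Fan (1953). If a function is convex and continuous in $x$ on a compact convex set, and concave in $y$ on a convex set, then $\sup_y\min_x=\min_x\sup_y$. It gives
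$$B^*(Z)=\min_{\zeta_1,\dots,\zeta_N}\ \sup_{w\in\mathcal W}\ \sum_{i,z}\pi_zL_i(\zeta_{i,z},z,w_i).$$

Adding a constant $c$ to $w_i(\cdot,z)$ and subtracting it from $w_j(\cdot,z)$ preserves $\mathcal W$. It changes the objective by $\pi_zc(\zeta_{i,z}-\zeta_{j,z})$. The supremum is therefore infinite unless all the $\zeta_i$ equal a common $\zeta$. In that case the problem separates over $z$. By (6) and Theorem 8(i), the term for $z$ equals $\pi_z\zeta_z\int_0^1W(\mathbf q^{\zeta_z,z}(u))\,du$. ∎

## Appendix C. Step-by-Step Proof of Theorem 13

By Lemma 12, it suffices to show that $\Gamma\le\Gamma_{\beta,\nu}$ and that mean–CVaR firms approach this value. Put $\ell=1/(1+\beta)$ and $y_0=1/(1+\nu^2)$. Define
$$\chi(y)=\begin{cases}y+\nu\sqrt{y(1-y)},&0\le y\le y_0,\\ 1,&y\ge y_0,\end{cases}\qquad\qquad\Phi(x)=\frac{\chi(x/\ell)}{x}.$$
The function $y+\nu\sqrt{y(1-y)}$ is concave and equals $1$ at $y_0$ and at $1$. On $[0,1]$, $\chi$ is thus the minimum of this function and $1$. It follows that $\chi$ is nondecreasing and that $\chi(y)/y$ is nonincreasing.

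**Truncation.** Fix a firm and omit its index. For $b>0$ let $Y=\min\{a,b\}$, so that $\mathbb EY=\int_0^bS(s)\,ds$ and $\mathbb EY^2=\int_0^b2sS(s)\,ds$. Since $\mathbb EY^2\le b\,\mathbb EY$, for almost every $b$ we have
$$\frac{d}{db}\ln\frac{\mathbb EY^2}{(\mathbb EY)^2}=2S(b)\Big(\frac b{\mathbb EY^2}-\frac1{\mathbb EY}\Big)\ge0.$$
Comparing with the limit $b\to\infty$ shows that $Y$ has coefficient of variation at most $\nu$.

**Pointwise bound.** Fix $x\in(0,1)$ and let $b=q(1-x)$. We claim that $b/\bar a\le\Phi(x)$. We may assume $b>0$.

Let $y=\mathbb P(a\ge b)=\mathbb P(Y=b)$. By (7), $g(S(s))>x$ for $s<b$, and so $g(y)\ge x$. Hence $y>0$ and $g(y)\ge\max\{x,\ell y\}$. The Markov and Cantelli inequalities for $Y$ give
$$\frac b{\mathbb EY}\le\min\Big\{\frac1y,\ 1+\nu\sqrt{\frac{1-y}y}\Big\}=\frac{\chi(y)}y.$$
By convexity, $g(z)/z$ is nondecreasing. Since $S(s)\ge y$ for $s<b$,
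$$\bar a\ge\int_0^bg(S(s))\,ds\ge\frac{g(y)}y\,\mathbb EY.$$
Combining these estimates,
$$\frac b{\bar a}\le\frac{\chi(y)}{\max\{x,\ell y\}}\le\Phi(x).$$
The last step uses monotonicity of $\chi$ when $y\le x/\ell$, and monotonicity of $\chi(y)/y$ otherwise.

**Integration.** An antiderivative of $\sqrt{(1-y)/y}$ is $\sqrt{y(1-y)}+\arcsin\sqrt y$. Therefore
$$\Gamma\le\int_0^1\Phi(x)\,dx=\int_0^{1/\ell}\frac{\chi(y)}y\,dy=y_0+\nu\sqrt{y_0(1-y_0)}+\nu\arcsin\sqrt{y_0}+\ln\frac1{\ell y_0}=\Gamma_{\beta,\nu}.$$

**Tightness.** Fix $x\in(0,1)$. We construct admissible mean–CVaR firms for which the supremum of $q(1-x')/\bar a$ is at least $\Phi(x)$ at every $x'<x$.

*Case 1: $x\ge y_0$.* Take a risk-neutral firm whose shock is Bernoulli with parameter $x$. Its squared coefficient of variation is $(1-x)/x\le\nu^2$. The ratio is $1/x=\Phi(x)$.

*Case 2: $\ell y_0\le x<y_0$.* Take a Bernoulli shock with parameter $y_0$, and set $\alpha_i=y_0$ and $\ell_i=x/y_0\ge\ell$. By (2), the risk-adjusted shock is Bernoulli with parameter $x$. The ratio is again $1/x=\Phi(x)$.

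*Case 3: $x<\ell y_0$.* Let $y=x/\ell$ and $0<\nu'<\nu$. Let $X$ equal $1+\nu'\sqrt{(1-y)/y}$ with probability $y$, and $1-\nu'\sqrt{y/(1-y)}$ otherwise. It has mean $1$ and variance $\nu'^2$, and it is positive because $y<y_0$.

Put $\alpha_i=(1+\nu'^2)/(1+\nu^2)$ and $\beta_i=\beta$. Let the shock be distributed as $X$ with probability $\alpha_i$, and equal $0$ otherwise. Its coefficient of variation is $\nu$. Since $S\le\alpha_i$ on $\mathbb R_+$, (2) gives $g\circ S=\ell S$ there. Thus $\bar a=\ell\alpha_i$, and for $x'<\alpha_ix$,
$$\frac{q(1-x')}{\bar a}=\frac{1+\nu'\sqrt{(1-y)/y}}{\ell\alpha_i}.$$
As $\nu'\uparrow\nu$, we have $\alpha_i\to1$ and this ratio tends to $\Phi(x)$.

Restricting to rational $x$ and $\nu'$ gives a countable family of firms. By continuity of $\Phi$, the supremum of their ratios is at least $\Phi$ everywhere. By monotone convergence, the value of $\Gamma$ for the first $N$ firms tends to $\Gamma_{\beta,\nu}$. ∎

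## Appendix D. Step-by-Step Proof of Theorem 14

In part (i) all the $q_i$ coincide, so $\Gamma=1$ and Lemma 12 applies. For part (ii), it again suffices to find the supremum of $\Gamma$. Normalize the common mean to $1$, let $S$ be the common survival function, and put $\ell=1/(1+\beta)$.

**Reduction to areas.** The region
$$E_i=\{(s,x):s\ge0,\ 0<x<g_i(S(s))\}$$
has area $\bar a_i\in[\ell_i,1]$. Let $M(y)$ be the area of the union of those $E_i$ with $\bar a_i\le y$. Using (7) and moving the maximum inside the integral,
$$\Gamma\le\iint\max_i\frac{\mathbf 1_{E_i}(s,x)}{\bar a_i}\,ds\,dx=\int_0^\infty\frac{M(y)}{y^2}\,dy.$$
The equality follows from $1/\bar a_i=\int_{\bar a_i}^\infty y^{-2}dy$. We have $M(y)=0$ for $y<\ell$. Also $M\le1$, because $g_i(x)\le x$.

**Bounding the union.** Fix $y\in[\ell,1]$. If no firm has $\bar a_i\le y$, then $M(y)=0$. Otherwise, let $j$ have the smallest $m_j$ among these firms. Each of them has $\ell_i\le\bar a_i\le y$, so (2) gives $g_i(x)\le\max\{yx,g_j(x)\}$. Since $0\le x-g_j(x)\le(1-\ell)x$,
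$$x-\max\{yx,g_j(x)\}=\min\{(1-y)x,\ x-g_j(x)\}\ge\frac{1-y}{1-\ell}\,\big(x-g_j(x)\big).$$
Set $x=S(s)$ and integrate over $s$. This gives $1-M(y)\ge(1-y)(1-\bar a_j)/(1-\ell)$. In either case,
$$M(y)\le\overline M(y):=1-\frac{(1-y)^2}{1-\ell}.$$
Consequently,
$$\Gamma\le1+\int_\ell^1\frac{\overline M(y)}{y^2}\,dy=\frac{2\ln(1/\ell)}{1-\ell}-1=\Gamma_\beta. \tag{D.1}$$

**Tightness.** Fix $n\ge1$ and $0<\varepsilon<1/2$. Let $s_0=0$ and $s_k=s_{k-1}+1/(n\varepsilon^k)$. Define $S=\varepsilon^k$ on $[s_{k-1},s_k)$ for $1\le k\le n$, and $S=0$ from $s_n$ on. Each of the $n$ levels contributes $1/n$ to the mean.

Put $y_j=\ell+(1-\ell)j/n$, and use two groups of firms.

- For $0\le j\le n$, take a firm with $\ell_i=y_j$ and $\alpha_i=\varepsilon$. It has $g_i(\varepsilon^k)/\varepsilon^k=y_j$ at every level, and $\bar a_i=y_j$.
- For $1\le j\le n$, take a firm with $\ell_i=\ell$ and $\alpha_i=\varepsilon^{j+1}$. By (2), $g_i(\varepsilon^k)/\varepsilon^k$ lies in $[1-\varepsilon,1]$ for $k\le j$ and equals $\ell$ for $k>j$. Hence $\bar a_i\le y_j$.

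Let $x=\lambda\varepsilon^k$ with $\varepsilon<\lambda<1-\varepsilon$. These ranges of $x$ are disjoint for different $k$. Every firm with $g_i(\varepsilon^k)>x$ has $q_i(1-x)\ge s_k\ge1/(n\varepsilon^k)$. This applies to firm $k$ of the second group. It also applies to the firm of the first group with the smallest $y_j>\lambda$, for which $\bar a_i\le\max\{\lambda,\ell\}+1/n$. Therefore
$$\Gamma\ge\frac1n\sum_{k=1}^n\int_\varepsilon^{1-\varepsilon}\frac{d\lambda}{\min\{y_k,\ \max\{\lambda,\ell\}+1/n\}}.$$

Let $\varepsilon\to0$ and then $n\to\infty$. The right side tends to $\mathbb E[1/Y]$, where
$$Y=\min\{\ell+(1-\ell)V_1,\ \max\{V_2,\ell\}\}$$
and $V_1,V_2$ are independent and uniform on $(0,1)$. For $y\in[\ell,1]$ we have $\mathbb P(Y\le y)=\overline M(y)$. By (D.1), $\mathbb E[1/Y]=\Gamma_\beta$. ∎
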